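# Identifying Positive Spatial Weights Without Exogenous Variables From Locally Tree-Like Overlapping Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a spatial lag model with no exogenous variables, whose units form unknown, overlapping blocks. Members of a block all influence one another, and their errors may be correlated. We work in the class of stable models with positive within-block weights of comparable size, suitably bounded nonnegative error covariances, and no short cycles of blocks. Every block must contain at least three *brokers*, meaning units that also belong to another block. Within this class the outcome covariance matrix determines the blocks, provided that every unit is a broker or that individual weights are small. Given the blocks, the total effects of a unit on the others are identified if and only if it is a broker. When every unit is a broker, the whole weight matrix and the whole error covariance matrix are identified, and for bounded degree they are estimable entrywise at the rate $\{\log(T\vee N)/T\}^{1/2}$ under standard tail conditions. No genericity condition is used. An explicit estimator works at the brokers that are far from short cycles, and so covers randomly formed blocks.

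*Key words and phrases.* Spatial weight matrix; overlapping blocks; reflection problem; correlated effects; covariance restrictions; identification.

## 1 Introduction

The weight matrix of a spatial lag model records who influences whom, and it is rarely observed. With exogenous covariates it can be recovered from a panel (Lam and Souza, 2020; de Paula et al., 2025). Without them, only the co-movement of the outcomes is available. Two units may move together because one influences the other, or because they receive common shocks. Telling these apart is part of the reflection problem of Manski (1993).

Lam and Souza (2016) consider a model without covariates in which the weight matrix has unknown blocks, and the errors may be correlated within a block. They prove that the LASSO estimates the weights between blocks as zero, also when the blocks overlap slightly. They regard accurate estimation within a block as impossible without exogenous variables.

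We show that overlap makes such estimation possible. Call a unit a broker if it belongs to more than one block. Suppose that the within-block weights are positive and comparable, the error covariances are nonnegative, each block has three brokers, and the blocks form no short cycles. The exact assumptions are in section 3.1, and identification is always relative to the models satisfying them. We prove the following.

1. The blocks are identified if every unit is a broker, or if individual weights are small.
2. Given the blocks, the total effects of a unit are identified exactly when it is a broker. We also find the whole identified set.
3. If every unit is a broker, then both weights and the error covariance of every linked pair are identified. They are Lipschitz functions of the outcome covariances, uniformly in the number of units.

Each unit may have a large total weight on its peers, as long as the model is uniformly stable.

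Overlapping groups are a known source of identification when the groups are observed and covariates supply instruments (Bramoullé et al., 2009; De Giorgi et al., 2010). Graham (2008) and Rose (2017) use variance restrictions instead, to identify a scalar peer effect for known groups or networks. Bhattacharjee and Jensen-Butler (2013) recover a weight matrix from covariances under uncorrelated errors and a constraint such as symmetry. Ghassami et al. (2020) learn cyclic systems with uncorrelated errors up to equivalence. For correlated errors and a known graph, the half-trek criterion of Foygel et al. (2012) gives identification at generic parameters. It solves one equation at a time, and it has no starting point here, because every unit influences every unit connected to it. In our model each linked pair has three free parameters, and the graph is unknown.

Several of our tools have precedents. Residuals serve as instruments under covariance restrictions in Hausman and Taylor (1983). Qian (2023) uses pairwise uncorrelated residuals of three or more units to identify spillovers from a single aggregate. Rank conditions that reflect separation in a graph are studied by Sullivant et al. (2010). Our inversion formula (5.2) is a nonsymmetric form of a familiar one for decomposable models (Lauritzen, 1996). The new steps are a sign argument around three brokers of a block, and a rank test for separation that cannot degenerate when the weights are positive.

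Section 2 sets up the model and the moment conditions. Section 3 states the identification and estimation results, and section 4 allows short cycles. The estimator is described in section 5. Section 6 concludes, and section 7 contains the proofs.

## 2 The Model and the Moment Conditions

The outcomes of $N$ units follow

$$\mathbf y_t=\mathbf W\mathbf y_t+\boldsymbol\epsilon_t,\qquad E(\boldsymbol\epsilon_t)=\mathbf 0,\quad \operatorname{var}(\boldsymbol\epsilon_t)=\boldsymbol\Psi,\qquad t=1,\dots,T, \tag{2.1}$$

where $\mathbf W=(w_{ij})$ has zero diagonal and $\boldsymbol\Psi=(\psi_{ij})$. Put $\mathbf B=\mathbf I-\mathbf W$ and $\boldsymbol\Pi=(\pi_{ij})=\mathbf B^{-1}$, so that $\boldsymbol\Sigma=\operatorname{var}(\mathbf y_t)=\boldsymbol\Pi\boldsymbol\Psi\boldsymbol\Pi^\top$. We drop the index $t$ when it plays no role.

The units are covered by blocks $I_1,\dots,I_G$, which may overlap. Two distinct units are *linked* if they share a block. For distinct units that are not linked, $w_{ij}=\psi_{ij}=0$. A *model* consists of the blocks, $\mathbf W$ and $\boldsymbol\Psi$. A *broker* is a unit that lies in two or more blocks, and a model is *fully overlapping* if all its units are brokers.

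Let $\operatorname{dist}(i,j)$ be the number of links on a shortest path from $i$ to $j$. A *cycle* of length $s\ge2$ consists of $s$ distinct blocks in cyclic order and $s$ distinct units, one in each intersection of consecutive blocks. Let $r(o)$ be the largest $r$ such that no cycle has all of its $s$ units within distance $r$ of the unit $o$.

The *total effect* of unit $i$ on unit $j$ is

$$\Lambda_{ji}=\pi_{ji}/\pi_{ii}. \tag{2.2}$$

This is the change in $y_j$ when a shock to unit $i$ raises $y_i$ by one. Solving all equations other than the $i$-th gives

$$y_j=\Lambda_{ji}y_i+u^{(i)}_j\quad(j\ne i),\qquad \mathbf u^{(i)}=(\mathbf I-\mathbf W_{-i,-i})^{-1}\boldsymbol\epsilon_{-i}. \tag{2.3}$$

Thus $\mathbf u^{(i)}$ is the outcome vector of the model from which unit $i$ has been deleted.

To see where identification comes from, consider a connected system without cycles. Deleting $i$ splits it into *branches*, one for each block of $i$. The residual $u_j^{(i)}$ involves only the errors in the branch of $j$. Take three brokers $i_1,i_2,i_3$ of one block, and for each $i_s$ a unit $i_s'$ in another of its blocks. Define

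$$v_s(\boldsymbol\alpha)=y_{i_s'}-\alpha_sy_{i_s},\qquad s=1,2,3.$$

At $\alpha_s=\Lambda_{i_s'i_s}$ these residuals involve three sets of errors with no links between them. Hence

$$\operatorname{cov}\{v_s(\boldsymbol\alpha),v_{s'}(\boldsymbol\alpha)\}=0\qquad(s\ne s'), \tag{2.4}$$

whatever the error covariances inside the blocks. We shall see that, under positivity, raising one $\alpha_s$ in (2.4) requires lowering the other. Three numbers cannot move in pairwise opposite directions, so the solution is unique.

We also need the *broker model*, obtained by substituting out the non-brokers. Let $O$ be the set of brokers and $P$ its complement. Put $\mathbf H=\mathbf W_{OP}(\mathbf I-\mathbf W_{PP})^{-1}$, and let $\mathbf S$ be the diagonal part of $\mathbf I-\mathbf W_{OO}-\mathbf H\mathbf W_{PO}$. Then $\mathbf y_O=\bar{\mathbf W}\mathbf y_O+\bar{\boldsymbol\epsilon}$, where

$$\mathbf I-\bar{\mathbf W}=\mathbf S^{-1}(\mathbf I-\mathbf W_{OO}-\mathbf H\mathbf W_{PO}),\qquad \bar{\boldsymbol\epsilon}=\mathbf S^{-1}(\boldsymbol\epsilon_O+\mathbf H\boldsymbol\epsilon_P). \tag{2.5}$$

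Its blocks are the sets $I_g\cap O$, and we write $\bar{\boldsymbol\Psi}=\operatorname{var}(\bar{\boldsymbol\epsilon})$. A fully overlapping model is its own broker model.

## 3 Identification of the Blocks and the Weights

### 3.1 Assumptions and notations

We write $\|\cdot\|_\infty$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ for the largest absolute row sum, column sum and entry of a matrix. Fix $K\ge2$. The positive constants $c$, $C$, $d_0$ and $\zeta<1$ depend only on $K$. The integer $d$ may grow with $N$.

(i) Every block contains at least three brokers, and every unit is linked to at most $d$ others.

(ii) For linked $i,j$, we have $(Kd)^{-1}\le w_{ij}\le K/d$ and $0\le\psi_{ij}\le K/d$. For all $i$, we have $K^{-1}\le\psi_{ii}\le K$.

(iii) The series $\boldsymbol\Pi=\sum_{k\ge0}\mathbf W^k$ converges, with $\|\boldsymbol\Pi\|_\infty\le K$ and $\|\boldsymbol\Pi\|_1\le K$.

(iv) Every unit has $r(o)\ge r_0$. Here $r_0=8$ if $d\ge d_0$, and otherwise $r_0$ is a sufficiently large constant depending only on $K$.

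Assumption (i) allows most members of a block to be non-brokers. For bounded $d$, assumption (ii) says that the parameters are bounded, that weights and variances stay away from zero, and that error covariances are nonnegative. Neither symmetry nor homoskedasticity is required. Assumption (iii) is a standard stability condition (Kelejian and Prucha, 1998).

Assumption (iv) holds if no cycle has length $2r_0+1$ or less. For an example, take a regular graph of degree at least three and large girth, with its vertices as blocks and its edges as units.

Some restriction on the competing models is unavoidable. Otherwise a single block with $\mathbf W=\mathbf 0$ and $\boldsymbol\Psi=\boldsymbol\Sigma$ would explain any data.

For estimation, let $\widehat{\boldsymbol\Sigma}=T^{-1}\sum_t\mathbf y_t\mathbf y_t^\top$, and let $\lambda_T$ be a fixed multiple of $\{\log(T\vee N)/T\}^{1/2}$. We use the event

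$$A_\epsilon=\Big\{\Big\|T^{-1}\sum_{t=1}^T\boldsymbol\epsilon_t\boldsymbol\epsilon_t^\top-\boldsymbol\Psi\Big\|_{\max}<\lambda_T\Big\}. \tag{3.1}$$

On this event $\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\max}\le K^2\lambda_T$. Suppose the errors are independent over time with uniformly sub-Gaussian coordinates, $\log N=o(T)$, and the multiple is large enough. Then $P(A_\epsilon)\to1$ by Bernstein's inequality. Corollary 2 of Lam and Souza (2016) gives conditions for the same conclusion under serial dependence. All our estimation bounds hold deterministically on $A_\epsilon$.

### 3.2 Main results

A prime marks the parameters of a second model on the same units, with the same $K$ and $d$. We put $\Delta=\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|_{\max}$.

**Theorem 1.** *Let two models satisfy (i)–(iv), with $\Delta\le cd^{-3}$. If both are fully overlapping, or if $d\ge d_0$, then they have the same blocks.*

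For $d\ge d_0$ the links are found by thresholding $\boldsymbol\Sigma$. For smaller $d$, unlinked units can be more strongly correlated than linked ones, and we use a rank test.

**Theorem 2.** *Let two models with the same blocks satisfy (i)–(iv), with $\Delta\le cd^{-3}$. Then*

$$\|\bar{\mathbf W}-\bar{\mathbf W}'\|_{\max}+\|\bar{\boldsymbol\Psi}-\bar{\boldsymbol\Psi}'\|_{\max}+\max_{i\in O,\ j\le N}|\Lambda_{ji}-\Lambda'_{ji}|\le Cd^2\Delta. \tag{3.2}$$

*In particular, among fully overlapping models satisfying (i)–(iv), the matrix $\boldsymbol\Sigma$ determines the blocks, $\mathbf W$ and $\boldsymbol\Psi$.*

A finite system satisfying (i) always contains cycles, so (2.4) holds only approximately. The identification in Theorem 2 is nevertheless exact at finite $N$. The next theorem shows that nothing more can be learned.

**Theorem 3.** *(a) Two models with the same blocks, both satisfying (i)–(iv), have $\boldsymbol\Sigma=\boldsymbol\Sigma'$ if and only if*

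$$\mathbf I-\mathbf W'=\mathbf Q(\mathbf I-\mathbf W),\qquad\boldsymbol\Psi'=\mathbf Q\boldsymbol\Psi\mathbf Q^\top,$$

*for a matrix $\mathbf Q$ in which $q_{ik}=0$ unless $k=i$ or $k$ is a non-broker linked to $i$.*

*(b) Let a model satisfy (i)–(iii), with strict inequality in the bounds involving $K$. Let $p$ be a non-broker linked to $i$. Then some model with the same blocks and the same $\boldsymbol\Sigma$ satisfies (i)–(iii) and has $w'_{ip}\ne w_{ip}$ and $\Lambda'_{ip}\ne\Lambda_{ip}$.*

The obstacle noted by Lam and Souza (2016) is therefore real for units that belong to one block. Under (i)–(iv) and given the blocks, these units are its only source.

**Corollary 4.** *Assume (i)–(iv) and $d^3\lambda_T\le c$, and suppose that $d\ge d_0$ or that the model is fully overlapping. Take as estimator any model with the same properties whose covariance matrix is within $K^2\lambda_T$ of $\widehat{\boldsymbol\Sigma}$ in every entry. On $A_\epsilon$ such a model exists, and it has the true blocks. It estimates every entry of $\bar{\mathbf W}$ and $\bar{\boldsymbol\Psi}$, and every total effect of a broker, with error at most $Cd^2\lambda_T$.*

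*Proof of Corollary 4.* On $A_\epsilon$ the true model qualifies. Apply Theorems 1 and 2 with $\Delta\le2K^2\lambda_T$. □

**Remark 1.** Neither the three brokers in (i) nor assumption (iv) can be dropped. If $\boldsymbol\Psi=\mathbf I$ and $\mathbf W$ commutes with $\mathbf W^\top$, then $\mathbf W$ and $\mathbf W^\top$ give the same $\boldsymbol\Sigma$. Let $\mathbf J$ be a cyclic shift and put $\mathbf C=a\mathbf J+b\mathbf J^\top$, with small positive $a\ne b$.

- On a long ring with blocks $\{i,i+1\}$, take $\mathbf W=\mathbf C$. There is no short cycle, but each block has only two brokers.
- On a $3\times3$ grid whose rows and columns are the blocks, take $\mathbf W=\mathbf I\otimes\mathbf C+\mathbf C\otimes\mathbf I$. Only (iv) fails.

**Remark 2.** Theorem 1 fails if neither of its two alternatives is imposed. Take a broker $i$, add a small positive multiple of its equation to the equation of each unit linked to it, and renormalize. This preserves $\boldsymbol\Sigma$ and the sign conditions. In the new model the blocks of $i$ have merged, and $i$ is not a broker.

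## 4 Relaxation for Short Cycles

Blocks formed at random usually contain a few short cycles. These matter only locally. Let $\widehat{\mathbf W}$ and $\widehat{\boldsymbol\Psi}$ be the explicit estimators of the broker model described in section 5.

**Theorem 5.** *Assume (i)–(iii) and $d^3\lambda_T\le c$, and suppose that $d\ge d_0$ or that the model is fully overlapping. On $A_\epsilon$ the following holds for all units $o$ with $r(o)\ge r_0$. The estimated blocks containing $o$ are the true ones, and if $o$ is a broker, then*

$$\max_{j\in O}\big(|\widehat w_{oj}-\bar w_{oj}|+|\widehat\psi_{oj}-\bar\psi_{oj}|\big)\le C\big(d^2\lambda_T+d^{-2}\zeta^{r(o)}\big).$$

**Corollary 6.** *Fix $m\ge2$ and $n\ge3$. Let the blocks come from $m$ independent, uniformly random partitions of the units into sets of size $n$. Let $\mathbf W$ and $\boldsymbol\Psi$, which may depend on the blocks, satisfy (ii) and (iii) with $d=m(n-1)$. Suppose that $\lambda_T\to0$. Then there is $a>0$ such that, on $A_\epsilon$ and for large $N,T$, all but $O_P(N^{1/2})$ units have their blocks recovered exactly, and their rows of $\mathbf W$ and $\boldsymbol\Psi$ estimated with error $O(\lambda_T+N^{-a})$.*

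For instance, students may be assigned independently to classes and to dormitories, with neither assignment observed. Under the conditions of Corollary 6, a panel of outcomes reveals almost all of the groups, and separates peer influence from group shocks within them.

## 5 Practical Implementation

The estimator takes $\widehat{\boldsymbol\Sigma}$, $K$ and $d$ as inputs. It uses constants $\bar K\ge K$, $D$ and $\tau$, which depend only on $K$ and are fixed in section 7. Any entry that the steps below do not define is set to zero.

**Step 1 (screening).** *Join* $j\ne k$ if $\widehat\Sigma_{jk}\ge(2K^2d)^{-1}$. If $d\ge d_0$, declare the joined pairs linked and go to Step 3.

**Step 2 (pruning).** Let $\rho$ be the distance in the graph of joined pairs, and let $V(a)=\{k:\rho(a,k)\le1\}$. Write

$$\widehat\Sigma_{jk\cdot i}=\widehat\Sigma_{jk}-\widehat\Sigma_{ji}\widehat\Sigma_{ik}/\widehat\Sigma_{ii}.$$

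Say that $i$ *cuts* $(a,b)$ if, for every $l$ joined to $i$, at least one of the matrices

$$(\widehat\Sigma_{jk\cdot i})_{j\in V(a),\,k\in V(b)\cup\{l\}},\qquad(\widehat\Sigma_{jk\cdot i})_{j\in V(b),\,k\in V(a)\cup\{l\}} \tag{5.1}$$

has all its $2\times2$ minors at most $\tau$ in absolute value.

An ordered joined pair $(o,j)$ *passes* if the following holds for every $i\notin\{o,j\}$ with $\rho(o,i)\le D$. There are $a\ne b$ with $\rho(o,a)=\rho(o,b)=2D+1$ such that $o$ and $j$ cut $(a,b)$, while $i$ does not. Declare a pair linked if it passes in both orders.

**Step 3 (blocks).** For each declared link, form the set consisting of its two units and all units declared linked to both. The distinct sets so obtained are the estimated blocks, and they determine the estimated brokers. From here on, discard the other units.

**Step 4 (total effects).** For each ordered pair of linked brokers $(i_1',i_1)$, choose a block of $i_1$ that does not contain $i_1'$. Complete the six units of (2.4) with brokers. Minimize

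$$\max_{s\ne s'}\big|\widehat{\operatorname{cov}}\{v_s(\boldsymbol\alpha),v_{s'}(\boldsymbol\alpha)\}\big|$$

over $\boldsymbol\alpha\in[0,\bar K]^3$, subject to $\widehat{\operatorname{cov}}\{v_s(\boldsymbol\alpha),y_{i_{s'}}\}\ge(2\bar K^3d^2)^{-1}$ for all $s\ne s'$. Here $\widehat{\operatorname{cov}}$ is computed from $\widehat{\boldsymbol\Sigma}$. Put $\widehat\Lambda_{i_1'i_1}=\widehat\alpha_1$, and $\widehat\Lambda_{ii}=1$ for all $i$.

**Step 5 (weights).** Let $\widehat{\boldsymbol\Lambda}_g$ be the matrix of these estimates on block $g$. For a broker $o$, form the row vector

$$\widehat{\mathbf z}=\mathbf e_o^\top+\sum_{g:\,o\in I_g}\mathbf e_o^\top\big(\widehat{\boldsymbol\Lambda}_g^{-1}-\mathbf I\big), \tag{5.2}$$

where each summand is padded with zeros. Put $\widehat w_{oj}=-\widehat z_j/\widehat z_o$ for $j\neq o$. Finally, let $\widehat{\boldsymbol\Psi}$ agree with $(\mathbf I-\widehat{\mathbf W})\widehat{\boldsymbol\Sigma}(\mathbf I-\widehat{\mathbf W})^\top$ on the diagonal and on the declared links.

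The procedure uses polynomially many arithmetic operations, and one three-variable problem for each ordered link. It does not search over block structures.

## 6 Conclusion

For positive models whose blocks each have three brokers and form no short cycles, we have determined what the outcome covariance reveals once the blocks are given. It reveals the total effects of the brokers, and not those of the other units. When all units are brokers, it reveals the blocks, the weights and the error covariances, without exogenous variables.

The main limitation is assumption (iv). Remark 1 shows that some such condition is needed, but our $r_0$ is not optimized and can be large when individual weights are large. We do not claim that the powers of $d$ are sharp, and we have not studied the estimator numerically. A system with only two blocks, such as the Senate example of Lam and Souza (2016), is outside our assumptions.

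## 7 Appendix

The values of $c$, $C$ and $\zeta$ may change between lines. We choose $d_0$ first and then the $r_0$ used for $d<d_0$. In this way $\omega=\zeta^{r_0}/d$ can be made smaller than any given constant, for all $d$.

One positivity fact is used repeatedly. For nonnegative coefficients $a_k$ and $a_k'$, assumption (ii) gives

$$\operatorname{cov}\Big(\sum_ka_k\epsilon_k,\sum_ka'_k\epsilon_k\Big)\ge K^{-1}\max_ka_ka_k'. \tag{7.1}$$

All outcomes, and all residuals in (2.3), are such combinations. If a path of $s\ge0$ links joins $j$ to $k$, then the coefficient of $\epsilon_k$ in $y_j$ is at least $(Kd)^{-s}$. The same holds for $u_j^{(i)}$ if the path avoids $i$. Also, for every set $U$ we have $\mathbf 0\le(\mathbf I-\mathbf W_{UU})^{-1}\le\boldsymbol\Pi_{UU}$ entrywise.

**Lemma 1.** *Under (i)–(iii), the broker model is fully overlapping and satisfies (i)–(iii), with the same $d$ and a constant $\bar K\ge K$ depending only on $K$. On the brokers it has the same total effects, distances and values $r(o)$ as the original model.*

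*Proof.* The matrix $\mathbf W_{PP}$ is block diagonal, so $H_{ip}\ne0$ only if $i$ and $p$ are linked. A non-broker is linked only to members of its own block. Hence $\bar w_{ij}=\bar\psi_{ij}=0$ for unlinked brokers.

We have $\mathbf H\ge\mathbf 0$, $\|\mathbf H\|_{\max}\le C/d$ and $\|\mathbf H\|_\infty\le C$. The matrix $\mathbf I-\mathbf W_{OO}-\mathbf H\mathbf W_{PO}$ equals $\boldsymbol\Pi_{OO}^{-1}$ and has nonpositive off-diagonal entries. Therefore $S_{ii}\pi_{ii}\ge1$, and so $K^{-1}\le S_{ii}\le1$. These bounds and (2.5) give (ii).

The identity $(\mathbf I-\bar{\mathbf W})^{-1}=\boldsymbol\Pi_{OO}\mathbf S\ge\mathbf 0$ gives (iii) and the equality of the total effects. Finally, the interior units of shortest paths and the units of cycles are all brokers. □

For $r\le r(o)$, the *truncated model* at $o$ is obtained by restricting $\mathbf W$ and $\boldsymbol\Psi$ to the units within distance $r$ of $o$. It is connected and has no cycles. We mark its quantities with a superscript $o$.

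**Lemma 2.** *Assume (i)–(iii). The following bounds hold even if the symmetric matrix $\boldsymbol\Psi$ is not positive semidefinite.*

*(a) For all $j$ and $s\ge0$, $\ \sum_{h:\operatorname{dist}(j,h)\ge s}\Sigma_{jh}\le C\zeta^s$.*

*(b) If $s\le\min\{4,r(k)\}$ and $\operatorname{dist}(h,k)\ge s$, then $\Sigma_{hk}\le Cd^{-s}$.*

*(c) Truncate at radius $r$, where $R+4\le r\le r(o)$. For $j,k$ within distance $R$ of $o$, the difference $E_{jk}=\Sigma_{jk}-\Sigma^o_{jk}$ satisfies $0\le E_{jk}\le C\zeta^{r-R}d^{-4}$.*

*(d) Take a second such model with the same blocks, and put $\delta=\|\mathbf W-\mathbf W'\|_{\max}\vee\|\boldsymbol\Psi-\boldsymbol\Psi'\|_{\max}$. In the setting of (c), $|E_{jk}-E'_{jk}|\le C\zeta^{r-R}d^{-3}\delta$.*

*Proof.* (a) The vector $\mathbf x=\boldsymbol\Pi\mathbf 1$ has entries in $[1,K]$, and $\mathbf W\mathbf x=\mathbf x-\mathbf 1\le(1-K^{-1})\mathbf x$. Hence $\|\mathbf W^a\|_\infty\le K(1-K^{-1})^a$, and likewise for $\|\mathbf W^a\|_1$. Also $\|\boldsymbol\Psi\|_\infty\le2K$. In the expansion

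$$\boldsymbol\Sigma=\sum_{a,b\ge0}\mathbf W^a\boldsymbol\Psi(\mathbf W^\top)^b, \tag{7.2}$$

only terms with $a+b\ge s-1$ contribute at distance $s$ or more. Summing their norms proves (a).

(b) Put $\mathbf x=\boldsymbol\Pi^\top\mathbf e_k$, $\mathbf z=\boldsymbol\Psi\mathbf x$ and $\mathbf f=\boldsymbol\Pi\mathbf z=\boldsymbol\Sigma\mathbf e_k$. Let $m_s(\cdot)$ be the largest entry of a vector on $U_s=\{h:\operatorname{dist}(h,k)\ge s\}$.

For $1\le s\le r(k)$, a unit of $U_s$ is linked to at most one unit outside $U_s$, and that unit lies in $U_{s-1}$. Solve the equations $\mathbf x=\mathbf e_k+\mathbf W^\top\mathbf x$ and $\mathbf f=\mathbf z+\mathbf W\mathbf f$ on $U_s$, treating the other entries as given. This yields

$$m_s(\mathbf x)\le\frac Cd\,m_{s-1}(\mathbf x),\qquad m_s(\mathbf z)\le Cm_s(\mathbf x)+\frac Cd\,m_{s-1}(\mathbf x),\qquad m_s(\mathbf f)\le Cm_s(\mathbf z)+\frac Cd\,m_{s-1}(\mathbf f).$$

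All three vectors are bounded by $C$, so (b) follows by induction on $s$.

(c) By (7.2), $\Sigma_{jk}$ is a sum of nonnegative terms indexed by pairs of walks, one from $j$ and one from $k$. The difference $E_{jk}$ collects the pairs that visit some $h$ with $\operatorname{dist}(o,h)>r$. Since $\boldsymbol\Pi\le K\boldsymbol\Sigma$ entrywise,

$$E_{jk}\le\sum_{h:\operatorname{dist}(o,h)>r}(\pi_{jh}\Sigma_{hk}+\Sigma_{jh}\pi_{kh})\le2K\sum_{h:\operatorname{dist}(o,h)>r}\Sigma_{jh}\Sigma_{hk}.$$

Here $r(k)\ge r(o)-R\ge4$ and $\operatorname{dist}(h,k)\ge4$. Apply (b) to the last factor and (a) to the remaining sum.

(d) If $d\delta>(2K)^{-1}$, the claim follows from (c). Otherwise, let $\phi(x)$ be the value of $E_{jk}$ after adding $x$ to the weights and error covariances of all linked pairs, and to all error variances. At $x_0=(2Kd)^{-1}$ the increment of $\mathbf W$ has row and column sums at most $(2K)^{-1}$. So (i)–(iii) hold there with constant $2K$, and (c) bounds $\phi(x_0)$.

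The quantity $E_{jk}$ is a power series in the parameters with nonnegative coefficients. It is therefore monotone in them, and $\phi$ is convex. Hence

$$E'_{jk}-E_{jk}\le\phi(\delta)-\phi(0)\le(\delta/x_0)\phi(x_0)\le C\zeta^{r-R}d^{-3}\delta.$$

Exchanging the two models completes the proof. □

**Lemma 3.** *Assume (i)–(iii), and let $\widehat{\boldsymbol\Sigma}$ be any symmetric matrix with $\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\max}\le cd^{-3}$. The estimated blocks containing $o$ are the true ones in each of the following cases:*

*(a) $d\ge d_0$ and $r(o)\ge3$;*

*(b) $d<d_0$, the model is fully overlapping, and $r(o)\ge r_1$, where $r_1$ depends only on $K$.*

*Proof.* It suffices to show that the declared links are correct at $o$ and at every unit linked to $o$. Step 3 is then correct, because there is no cycle near $o$. Linked units have $\Sigma_{jk}\ge(K^2d)^{-1}$ by (7.1), so they are always joined.

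(a) If $r(k)\ge2$ and $h\ne k$ is not linked to $k$, then $\Sigma_{hk}\le Cd^{-2}$ by Lemma 2(b). Such a pair is not joined once $d_0$ is large.

(b) Since $d<d_0$, constants may now depend on $d$. By Lemma 2(a), there is an integer $D\ge1$ such that joined units are within distance $D$. Thus

$$\operatorname{dist}/D\le\rho\le\operatorname{dist}. \tag{7.3}$$

We show that a joined pair $(o,j)$ passes exactly when it is linked. After increasing $r_1$ by two, this also applies at every unit within distance two of $o$, which is enough.

The test for $(o,j)$ involves only units within distance $R=D(2D+2)$ of $o$. By Lemma 2(c), on these units $\widehat{\boldsymbol\Sigma}$ is as close to $\boldsymbol\Sigma^o$ as we wish, if $c$ is small and $r_1$ is large. All covariances below refer to the model truncated at radius $r(o)$. There shortest paths are unique. We say that $i$ *separates* $a$ and $b$ if it is interior to the shortest path between them, that is, if they lie in different branches at $i$.

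*Claim. For a suitable $\tau$, if $\rho(o,i)\le D$ and $a\ne b$ satisfy $\rho(o,a)=\rho(o,b)=2D+1$, then $i$ cuts $(a,b)$ if and only if it separates them.*

Write $u_k=u_k^{(i)}$ and $\gamma_k=\operatorname{cov}(u_k,y_i)/\operatorname{var}(y_i)^{1/2}$. By (2.3), the partial covariances given $y_i$ are

$$\Sigma^o_{hk\cdot i}=\operatorname{cov}(u_h,u_k)-\gamma_h\gamma_k. \tag{7.4}$$

The first term vanishes if $h$ and $k$ are in different branches at $i$. By (7.3), $a$ and $b$ are at distance more than $D$ from $i$. So $V(a)$ lies in the branch of $a$, and $V(b)$ in the branch of $b$.

Suppose that $i$ separates $a$ and $b$. Any $l$ lies outside at least one of their two branches. By (7.4), the corresponding matrix in (5.1), computed from $\boldsymbol\Sigma^o$, has rank at most one.

Suppose instead that $a$ and $b$ lie in the same branch. Both are brokers, so the shortest path between them extends by one link at each end, to units $a'\in V(a)$ and $b'\in V(b)$. Apply (2.3) at $a$ and at $b$, in the model from which $i$ has been deleted. This gives residuals $v_a=u_{a'}-\beta_au_a$ and $v_b=u_{b'}-\beta_bu_b$. They involve only errors beyond $a$ and beyond $b$ respectively, so $\operatorname{cov}(v_a,v_b)=0$. A row operation, a column operation and (7.1) now give

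$$\det\operatorname{cov}\left\{\binom{u_a}{u_{a'}},\binom{u_b}{u_{b'}}\right\}=-\operatorname{cov}(u_a,v_b)\operatorname{cov}(v_a,u_b)\le-c. \tag{7.5}$$

Since $i$ is a broker, it is linked to some $l$ in another branch, and $\gamma_l\ge c$ by (7.1). Put $\mathbf p_k=(\Sigma^o_{ak\cdot i},\Sigma^o_{a'k\cdot i})^\top$. By (7.4), $\mathbf p_l=-\gamma_l(\gamma_a,\gamma_{a'})^\top$. The columns of the matrix in (7.5) are therefore

$$\mathbf p_k-(\gamma_k/\gamma_l)\,\mathbf p_l,\qquad k=b,b'.$$

Its determinant is a combination, with bounded coefficients, of the three minors of $(\mathbf p_b,\mathbf p_{b'},\mathbf p_l)$. So one of these minors is at least a positive constant in absolute value. Call this constant $2\tau$. The same bound holds with $a$ and $b$ exchanged and the same $l$. For $c$ small and $r_1$ large, passing from $\boldsymbol\Sigma^o$ to $\widehat{\boldsymbol\Sigma}$ changes each minor by less than $\tau$. This proves the claim.

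Now let $o$ and $j$ be joined but not linked. The shortest path between them has an interior unit $i$, and $\rho(o,i)\le D$. Every pair separated by both $o$ and $j$ is also separated by $i$. So $(o,j)$ does not pass.

Finally, let $o$ and $j$ be linked, and take any $i\notin\{o,j\}$ with $\rho(o,i)\le D$. Extend the link at both ends, moving at each step into a new block and to a member other than $i$. This is possible because every unit is a broker and every block has at least three members. Along each extension, the distance from $o$ increases by one per step, and $\rho(o,\cdot)$ changes by at most one. By (7.3), the extensions reach units $a$ and $b$ with $\rho(o,a)=\rho(o,b)=2D+1$. Both $o$ and $j$ separate this pair, and $i$ does not. So $(o,j)$ passes. □

**Lemma 4.** *Let a fully overlapping model satisfy (i)–(iii) with constant $\bar K$, and truncate it at $o$ with radius $r$, where $7\le r\le r(o)$. Suppose that a symmetric matrix $\widehat{\boldsymbol\Sigma}$ differs from $\boldsymbol\Sigma^o$ by at most $\xi\le cd^{-3}$ on the units within distance three of $o$. Then Steps 4 and 5, run with the true blocks, give $\max_j|\widehat w_{oj}-w_{oj}|\le Cd^2\xi$.*

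*Proof.* All population quantities in this proof refer to the truncated model. Consider Step 4 for two members of a block of $o$. Its six units are within distance three of $o$. Put $\alpha_s=\Lambda_{i'_si_s}\in[0,\bar K]$ and $v_s=v_s(\boldsymbol\alpha)$. By (2.4) and (7.1), for $s\ne s'$,

$$\operatorname{cov}(v_s,v_{s'})=0,\qquad\operatorname{cov}(v_s,y_{i_{s'}})\ge\bar K^{-3}d^{-2}.$$

So $\boldsymbol\alpha$ is feasible in Step 4, with objective at most $C\xi$. The minimizer $\widehat{\boldsymbol\alpha}$, with residuals $\widehat v_s$, therefore satisfies

$$|\operatorname{cov}(\widehat v_s,\widehat v_{s'})|\le C\xi,\qquad \operatorname{cov}(\widehat v_s,y_{i_{s'}})\ge cd^{-2}.$$

Put $x_s=\widehat\alpha_s-\alpha_s$. Since $\widehat v_s=v_s-x_sy_{i_s}$, we have the exact identity

$$-\operatorname{cov}(\widehat v_s,\widehat v_{s'})=x_s\operatorname{cov}(y_{i_s},v_{s'})+x_{s'}\operatorname{cov}(\widehat v_s,y_{i_{s'}}). \tag{7.6}$$

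Both coefficients on the right are at least $cd^{-2}$. They are also at most $Cd^{-2}$, by Lemma 2(b) and the nonnegativity of $\boldsymbol\alpha$ and $\widehat{\boldsymbol\alpha}$.

Two of $x_1,x_2,x_3$ have a nonnegative product. For that pair there is no cancellation in (7.6), so both are at most $Cd^2\xi$ in absolute value. Another instance of (7.6) then bounds the third. Thus

$$\|\widehat{\boldsymbol\Lambda}_g-\boldsymbol\Lambda_g\|_{\max}\le Cd^2\xi\quad\text{for every block }g\text{ of }o. \tag{7.7}$$

Next we check the inversion. We have $\boldsymbol\Lambda_g^{-1}=\operatorname{diag}(\pi_{ii})\,\boldsymbol\Pi_{I_gI_g}^{-1}$. The last factor is a Schur complement of $\mathbf B$, so (iii) gives

$$\|\boldsymbol\Lambda_g^{-1}\|_1+\|\boldsymbol\Lambda_g^{-1}\|_\infty\le C. \tag{7.8}$$

Let $\mathbf z$ be given by (5.2) with $\boldsymbol\Lambda_g$ in place of $\widehat{\boldsymbol\Lambda}_g$. Fix a unit $k$, and let $h_g$ be the member of $I_g$ nearest to $k$. Comparing coefficients of $\epsilon_k$ in (2.3) gives $\Lambda_{jk}=\Lambda_{jh_g}\Lambda_{h_gk}$ for $j\in I_g$. Hence

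$$\mathbf e_o^\top\boldsymbol\Lambda_g^{-1}\boldsymbol\Lambda_{I_g,k}=1\{h_g=o\}\Lambda_{ok}.$$

If $k=o$, then $h_g=o$ for all blocks of $o$. If $k\ne o$, then $h_g\ne o$ for exactly one of them. It follows that $\mathbf z\boldsymbol\Lambda=\mathbf e_o^\top$, that is, $\mathbf z=\pi_{oo}\mathbf e_o^\top\mathbf B$. So $z_o\ge1$ and $w_{oj}=-z_j/z_o$.

A block has at most $d+1$ members, and $d^3\xi$ is small. By (7.7) and (7.8), $\widehat{\boldsymbol\Lambda}_g$ is invertible and $\|\widehat{\boldsymbol\Lambda}_g^{-1}-\boldsymbol\Lambda_g^{-1}\|_{\max}\le Cd^2\xi$. Each $j\ne o$ lies in at most one block of $o$, and $o$ has at most $d$ blocks. Hence $|\widehat z_j-z_j|\le Cd^2\xi$ and $|\widehat z_o-z_o|\le Cd^3\xi$. Since $w_{oj}\le C/d$, the lemma follows. □

For $d<d_0$ we take $r_0\ge\max(8,r_1+4)$, and large enough that $\omega$ is small.

*Proof of Theorem 1.* Run Steps 1–3 on the matrix $\boldsymbol\Sigma$. It is within $\Delta$ of the covariance matrix of each model. By Lemma 3, the output is the block structure of both. □

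*Proof of Theorem 2.* We first treat the two broker models, using Lemma 1. Put

$$\delta=\|\bar{\mathbf W}-\bar{\mathbf W}'\|_{\max}\vee\|\bar{\boldsymbol\Psi}-\bar{\boldsymbol\Psi}'\|_{\max}.$$

Truncate both at a broker $o$, with radius $r_0$. Let $\xi$ be the largest difference between the two truncated covariance matrices on the units within distance three of $o$. Parts (c) and (d) of Lemma 2 give

$$\xi\le\Delta+C\omega d^{-3}\qquad\text{and}\qquad\xi\le\Delta+C\omega d^{-2}\delta.$$

Run Steps 4 and 5 on the truncated covariance matrix of the second model. By Lemma 4, applied to that model with zero error, the output is row $o$ of $\bar{\mathbf W}'$. The first bound on $\xi$ lets us apply Lemma 4 to the first model as well. Using the second bound and maximizing over $o$, we obtain

$$\|\bar{\mathbf W}-\bar{\mathbf W}'\|_{\max}\le Cd^2\Delta+C\omega\delta.$$

Since $\bar{\boldsymbol\Psi}=(\mathbf I-\bar{\mathbf W})\boldsymbol\Sigma_{OO}(\mathbf I-\bar{\mathbf W})^\top$, and all three factors have bounded row and column sums,

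$$\|\bar{\boldsymbol\Psi}-\bar{\boldsymbol\Psi}'\|_{\max}\le C\big(\Delta+\|\bar{\mathbf W}-\bar{\mathbf W}'\|_{\max}\big).$$

Thus $\delta\le Cd^2\Delta+C\omega\delta$. As $\omega$ is small, $\delta\le Cd^2\Delta$. Writing $\bar{\boldsymbol\Pi}=(\mathbf I-\bar{\mathbf W})^{-1}$, the identity $\bar{\boldsymbol\Pi}-\bar{\boldsymbol\Pi}'=\bar{\boldsymbol\Pi}(\bar{\mathbf W}-\bar{\mathbf W}')\bar{\boldsymbol\Pi}'$ gives the same bound for total effects between brokers.

It remains to treat the effect of a broker on a non-broker $p$. Let $I$ be the block of $p$, and put $J=I\cap O$. Solving the equations of the non-brokers in $I$ gives

$$y_p=\boldsymbol\Gamma_p\mathbf y_J+\tilde\epsilon_p. \tag{7.9}$$

The entries of the row vector $\boldsymbol\Gamma_p$ lie in $[0,C/d]$, and $\tilde\epsilon_p$ involves only errors of non-brokers in $I$.

For each $j\in J$, choose a broker $j'\ne j$ in another block of $j$. Then $\bar\epsilon_{j'}$ is uncorrelated with $\tilde\epsilon_p$, so it is an instrument in (7.9). Let $\bar{\mathbf b}_{j'}$ be row $j'$ of $\mathbf I-\bar{\mathbf W}$, written as a column and padded with zeros. Define

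$$M_{kj}=\operatorname{cov}(y_k,\bar\epsilon_{j'})=\mathbf e_k^\top\boldsymbol\Sigma\bar{\mathbf b}_{j'},\qquad k,j\in J.$$

Truncate the broker model at some $o\in J$, with radius $r_0$. There (2.3) gives $M^o_{kj}=\Lambda^o_{kj}M^o_{jj}$, and (7.1) gives $M^o_{jj}\ge c/d$. So $\|(\mathbf M^o)^{-1}\|_1\le Cd$ by (7.8). Lemma 2(c) gives $\|\mathbf M-\mathbf M^o\|_1\le C\omega d^{-2}$. Hence $\|\mathbf M^{-1}\|_1\le Cd$.

Let $\mathbf q$ be the coefficient vector of $y_p-\boldsymbol\Gamma'_p\mathbf y_J$. In the second model, $\mathbf q^\top\boldsymbol\Sigma'\bar{\mathbf b}'_{j'}=0$. Therefore

$$\{(\boldsymbol\Gamma_p-\boldsymbol\Gamma_p')\mathbf M\}_j=\mathbf q^\top\boldsymbol\Sigma\bar{\mathbf b}_{j'}=\mathbf q^\top(\boldsymbol\Sigma-\boldsymbol\Sigma')\bar{\mathbf b}'_{j'}+\mathbf q^\top\boldsymbol\Sigma(\bar{\mathbf b}_{j'}-\bar{\mathbf b}'_{j'}).$$

The first term on the right is at most $C\Delta$ in absolute value. For the second, consider the sum of $\Sigma_{kh}$ over the units $h$ linked to $j'$. By Lemma 2, it is at most $C/d$ for $k\in I\setminus\{j\}$, and at most $C$ for $k=j$. Also $\sum_k|q_k|\le C$ and $|q_j|\le C/d$. So the second term is at most $C\delta/d\le Cd\Delta$. We conclude that

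$$\|\boldsymbol\Gamma_p-\boldsymbol\Gamma'_p\|_{\max}\le Cd^2\Delta. \tag{7.10}$$

For a broker $i$, (7.9) gives $\Lambda_{pi}=\boldsymbol\Gamma_p\boldsymbol\Lambda_{J,i}$. Both factors have bounded absolute sums, so (3.2) follows. The last assertion of the theorem follows from Theorem 1 and (3.2) with $\Delta=0$. □

*Proof of Theorem 3.* (a) The displayed relations clearly imply $\boldsymbol\Sigma=\boldsymbol\Sigma'$. Conversely, if $\Delta=0$, then (3.2) and (7.10) give $\bar{\mathbf W}=\bar{\mathbf W}'$ and $\boldsymbol\Gamma_p=\boldsymbol\Gamma_p'$ for all $p$.

In each block, the rows of $\mathbf B$ belonging to non-brokers span the same space as the coefficient vectors of the equations (7.9). This space is therefore the same in both models. By (2.5), a broker's row of $\mathbf B$ is a nonzero multiple of its row of $\mathbf I-\bar{\mathbf W}$, plus a combination of rows of non-brokers linked to it. The same holds for $\mathbf B'$. Hence $\mathbf B'=\mathbf Q\mathbf B$ with $\mathbf Q$ as stated, and $\boldsymbol\Psi'=\mathbf B'\boldsymbol\Sigma\mathbf B'^\top=\mathbf Q\boldsymbol\Psi\mathbf Q^\top$.

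(b) Add $x>0$ times equation $p$ to equation $i$, and divide the result by $1-xw_{pi}$. This leaves $\boldsymbol\Sigma$ unchanged. Every unit linked to $p$ is linked or equal to $i$, so the zero restrictions on $\mathbf W$ and $\boldsymbol\Psi$ are preserved. The error covariances remain nonnegative, and for small $x$ the other bounds hold by continuity. In the new model,

$$w'_{ip}=\frac{w_{ip}-x}{1-xw_{pi}},\qquad\Lambda'_{ip}=\frac{\pi_{ip}-x\pi_{ii}}{\pi_{pp}-x\pi_{pi}}.$$

Stability gives $w_{ip}w_{pi}<1$. Moreover, $\pi_{pp}-\pi_{pi}\pi_{ip}/\pi_{ii}$ is the coefficient of $\epsilon_p$ in $u_p^{(i)}$, which is at least one. So both expressions are strictly decreasing in $x$. □

*Proof of Theorem 5.* On $A_\epsilon$, Lemma 3 applies to every unit within distance four of $o$. Their blocks and broker status are therefore found correctly. Let $o$ be a broker, and let $j$ be $o$ or a broker linked to it, so that $r(j)\ge r(o)-1\ge7$. Truncate the broker model at $j$ with radius $r(j)$. By Lemma 2(c), we may apply Lemma 4 with

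$$\xi=K^2\lambda_T+C\zeta^{r(o)}d^{-4}.$$

This gives the stated bound for row $j$ of $\widehat{\mathbf W}$. These rows have bounded absolute sums, because $d^3\xi$ is small. The bound for $\widehat\psi_{oj}$ then follows from $\bar{\boldsymbol\Psi}=(\mathbf I-\bar{\mathbf W})\boldsymbol\Sigma_{OO}(\mathbf I-\bar{\mathbf W})^\top$ and Lemma 2(a). □

*Proof of Corollary 6.* The model is fully overlapping and satisfies (i). Put $r=\lfloor\log N/(4\log d)\rfloor$. Starting from $o$, reveal one at a time the blocks of all units within distance $r$. This draws $O(d^{r+1})$ members, each uniformly from the units not yet placed in the partition concerned. If no draw returns a unit seen before, then $r(o)\ge r$.

The probability of a repeat is $O(d^{2r+2}/N)=O(N^{-1/2})$. By Markov's inequality, only $O_P(N^{1/2})$ units have $r(o)<r$. Apply Theorem 5 to the others, with $a=\log(1/\zeta)/(4\log d)$. □
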